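\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Rm}[Th]{Remark}
\newtheorem{Def}[Th]{Definition}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Hpq}{\mathcal H_{p,q}}

\title{Prescribing the Mean Geodesics of Planar Shapes\\ and a Sharp Threshold at Radius $\pi/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a point in Kendall's space of planar shapes with $k\geq 3$ landmarks. The mean squared distance of a random shape to a geodesic through this point is a function of the geodesic's direction. Its Euclidean counterpart is a quadratic form. We show that on the shape space every smooth even function occurs, up to a positive factor and an additive constant, for a distribution all of whose first geodesic principal components (GPCs) pass through the point. We also determine the infimal radius of a ball around the point supporting such a distribution. It is zero for polynomials, less than $\pi/4$ exactly for real analytic functions, and $\pi/4$ for all other smooth functions. In consequence, for suitable smooth densities in arbitrarily small balls, the first GPCs form any prescribed non-empty real algebraic set of directions, or there is a unique one which sample GPCs approach at the exact rate $n^{-1/(4m-2)}$, for any prescribed integer $m\geq 2$. For bounded densities in the ball of radius $\pi/4$, all non-empty closed sets of directions and arbitrarily slow rates occur.
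\end{abstract}

\noindent{\it AMS 2020 Subject Classification:} Primary 62R30; Secondary 62H25, 53C22, 44A12

\section{Introduction}\label{intro:scn}

A first geodesic principal component (GPC) of a random shape, also called a mean geodesic of shapes, is a geodesic with the least expected squared distance to it \citep{HZ06,HH09}. For Kendall's planar shape spaces, \citet{H11} proved that sample GPCs are strongly consistent and that the squared distance from a shape to a geodesic is smooth while that distance is below $\pi/4$. From this he derived a central limit theorem (CLT) for a unique GPC which is closer than $\pi/4$ to all points of the support. Uniqueness and location of GPCs were left for further research. Here we ask how much regularity can be obtained from a bound on the support, and whether $\pi/4$ is more than a feature of the proof.

Two related problems suggest that concentrated data behave well. In a Euclidean space the first principal directions form a projective subspace, and for bounded data uniqueness alone gives the rate $n^{-1/2}$. On a manifold, intrinsic means of sufficiently concentrated data are unique and asymptotically normal \citep{BP05,A11}.

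Slower rates, known as \emph{smeariness}, have been found for intrinsic means on the circle by \citet{HH15} and on spheres by \citet{EH19} and \citet{E22}. For logarithmic rates on the circle see \citet{HEH24} and \citet{N26}. All of these examples need widely spread data. Indeed, \citet{P26} shows that densities on a closed hemisphere are never smeary. \citet{S19} obtains arbitrary rates for projected means by designing the space that is projected to. For GPCs, the limit theorems of \citet{HE18} and \citet{EH19} assume a non-degenerate Hessian or a particular expansion of the objective function, and \citet{LL17} expand principal geodesics in the scale of the data. We know of no earlier result describing which objective functions, or which sets of GPCs, actually occur.

We restrict the objective function to the geodesics through a fixed shape. The resulting function of the direction, up to a positive factor and an additive constant, is called a \emph{profile}. Our main result, Theorem \ref{main:th}, shows that every smooth even function $f$ is the profile of a distribution whose GPCs all pass through the fixed shape. It also gives the infimal support radius $R(f)$ around that shape in terms of the spherical harmonic expansion of $f$. In particular,
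\[
\begin{array}{ll}
R(f)=0&\mbox{if $f$ is a polynomial,}\\
R(f)<\pi/4&\mbox{if and only if $f$ is real analytic,}\\
R(f)=\pi/4&\mbox{for every other smooth $f$.}
\end{array}
\]
It follows that uniqueness, a smooth density and an arbitrarily small support together guarantee no fixed polynomial rate. Under the hypotheses of \citet{H11} each distribution still has some polynomial rate of its own, and this fails as soon as the support may reach distance $\pi/4$ from the GPC.

Inverting a rotation invariant transform by spherical harmonics is a classical method of convex geometry, cf.\ \citet{G96}. The difficulty lies in bounding the eigenvalues from below. Ours are given by infinite series, and we show, apart from one family of harmonics treated separately, that all terms of such a series have the same sign.

Section \ref{profile:scn} introduces profiles and proves the main result. Sets of GPCs are treated in Section \ref{sets:scn} and rates in Section \ref{rates:scn}, followed by a discussion in Section \ref{disc:scn}. The appendices contain a geometric lemma and the eigenvalue bounds. Theorem numbers and statements quoted from \citet{H11} refer to its arXiv version.

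\section{Profiles on Planar Shape Spaces}\label{profile:scn}

Throughout, $k\geq 3$ and $N=k-2$. Densities are taken with respect to Riemannian volume. The letter $C$ denotes positive constants which may change from line to line and never depend on the indices $a,b,j,n,p,q$.

\paragraph{Shapes and geodesics}
Kendall's shape space $\Sigma_2^k=\mathbb CP^N$ consists of the classes $[z]$ of unit row vectors $z\in\mathbb C^{k-1}$ modulo unit scalars, with distance $\arccos|zz'^*|$. We write $\langle z,z'\rangle=\operatorname{Re}(zz'^*)$. The geodesics, viewed as point sets, are the curves $t\mapsto[z_0\cos t+z_1\sin t]$ with unit vectors satisfying $z_0z_1^*=0$. They form a compact manifold $\Gamma$ of dimension $4k-10$ \citep{HH09}. It is a homogeneous space of the unitary group and hence real analytic. Let $d$ be any Riemannian distance on $\Gamma$.

With $z_\pm=(z_0\pm iz_1)/\sqrt2$ the above curve is $[(e^{-it}z_++e^{it}z_-)/\sqrt2]$. Maximizing over $t$ shows that the distance $\rho$ from a shape to this geodesic $\gamma$ satisfies
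\begin{equation}\label{rho:eq}
\rho([z],\gamma)^2=h\left(\frac{|zz_+^*|+|zz_-^*|}{\sqrt2}\right),\qquad h(y):=(\arccos y)^2 .
\end{equation}
The function $h$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$, because
\begin{equation}\label{hprime:eq}
h'(y)=-\frac{2\arccos y}{\sqrt{1-y^2}}=-2\int_0^\infty\frac{dt}{\cosh t+y}.
\end{equation}
Locally, $z_\pm$ can be chosen analytic in $\gamma$. Thus $\rho(x,\gamma)^2$ is Lipschitz in $\gamma$, uniformly in $x$. If $\rho<\pi/4$, the two moduli in (\ref{rho:eq}) add up to more than one, so neither vanishes. Hence $\rho^2$ is jointly real analytic on $\{\rho<\pi/4\}$, which is the analytic form of \citet[Theorem 2.2]{H11}.

For a probability distribution $\mu$ on $\Sigma_2^k$ let
\[
F_\mu(\gamma)=\int\rho(x,\gamma)^2\,d\mu(x).
\]
The \emph{GPCs of $\mu$} are the global minimizers of $F_\mu$ on $\Gamma$.

\paragraph{Geodesics through a fixed shape}
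Fix a unit vector $o\in\mathbb C^{k-1}$. Let $S$ be the unit sphere of its complex orthogonal complement $o^\perp\cong\mathbb C^N$, with uniform distribution $\sigma$. For $u,v\in S$ put
\[
x(r,u)=[o\cos r+u\sin r],\qquad \gamma_v=\{x(t,v):t\in\mathbb R\},
\]
and let $B(r)$ be the closed ball of radius $r$ around $[o]$. The map $\pm v\mapsto\gamma_v$ is injective and equivariant under $U(N)$. So it embeds the \emph{space of directions} $\mathbb RP^{2k-5}=S/\pm1$ in $\Gamma$, as the set of geodesics through $[o]$. From (\ref{rho:eq}),
\begin{equation}\label{kernel:eq}
\cos\rho\big(x(r,u),\gamma_v\big)=\frac{|\cos r+\zeta\sin r|+|\cos r-\zeta\sin r|}{2},\qquad\zeta=i\,vu^* .
\end{equation}

For $y\in o^\perp$ let $U_y$ be the exponential of the skew-Hermitian map $z\mapsto(zo^*)y-(zy^*)o$. This isometry moves $[o]$ by the distance $\|y\|$ in direction $y$. Every $\gamma\in\Gamma$ has a representation
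\begin{equation}\label{normal:eq}
\gamma=U_y\gamma_v\quad\mbox{with}\quad\langle y,v\rangle=0,\quad\|y\|=\rho([o],\gamma).
\end{equation}
To see this, choose $y$ such that $t\mapsto[U_{ty}o]$, $0\le t\le1$, is a shortest path to $\gamma$, and recall that such a path meets $\gamma$ orthogonally.

\begin{Def}
An even function $f:S\to\mathbb R$ is a \emph{profile} of $\mu$ if there are $\kappa_0\in\mathbb R$ and $\kappa_1>0$ such that $F_\mu(\gamma_v)=\kappa_0+\kappa_1f(v)$ for all $v\in S$. We call $\mu$ \emph{anchored} if
\[
F_\mu(U_y\gamma_v)\geq F_\mu(\gamma_v)+\|y\|^2/4\quad\mbox{for all $v,y$ as in (\ref{normal:eq}).}
\]
\end{Def}

The GPCs of an anchored distribution with profile $f$ are precisely the $\gamma_v$ with $v$ minimizing $f$. Call $\mu$ \emph{symmetric} if it is invariant under $x(r,u)\mapsto x(r,-u)$. The following lemma is proved in Appendix \ref{anchor:ap}.

\begin{Lem}\label{anchor:lem}
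There are $r_0,C_0>0$, depending only on $k$, such that for all symmetric $\mu$ and all $v,y$ as in (\ref{normal:eq}),
\begin{enumerate}
\item[(i)] $F_\mu(U_y\gamma_v)\geq F_\mu(\gamma_v)+\|y\|^2/2$ if $\mu$ is supported in $B(r_0)$,
\item[(ii)] $F_\mu(U_y\gamma_v)\geq F_\mu(\gamma_v)-C_0K\|y\|^2$ if $\mu$ has a density bounded by $K$.
\end{enumerate}
\end{Lem}

\paragraph{Spherical harmonics}
Let $\Hpq$ be the space of restrictions to $S$ of the harmonic polynomials which are homogeneous of degree $p$ in $u$ and of degree $q$ in $\bar u$. We always write $\ell=p+q$, and we consider only pairs with $\Hpq\neq0$; for $N=1$ this means $pq=0$. The space $L^2(\sigma)$ is the orthogonal sum of the $\Hpq$, and a bounded operator commuting with $U(N)$ acts on each of them as a scalar \citep[Chapter 12]{R80}. For $g\in\Hpq$ we have $\sup|g|\leq(\dim\Hpq)^{1/2}\|g\|_2$, and the dimension is bounded by a polynomial in $\ell$.

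Denote the components of a function $f$ by $f_{p,q}$. Then $f$ is even if and only if they vanish for odd $\ell$. It is smooth if and only if $\|f_{p,q}\|_2$ decays faster than every power of $\ell$, and real analytic if and only if the decay is exponential \citep{S66,S69}.

For $0\le r<\pi/4$ let $\lambda_{p,q}(r)$ be the eigenvalue on $\Hpq$ of
\[
(T_rg)(v)=\int_S\rho\big(x(r,u),\gamma_v\big)^2g(u)\,d\sigma(u).
\]
By (\ref{kernel:eq}) the kernel is real and symmetric, so $\lambda_{p,q}=\lambda_{q,p}$ is real. For integers $j\geq0$ put
\[
M_{p,q,j}=\frac{(p+j)!\,(q+j)!}{j!\,(p+q+j)!}=\prod_{l=1}^q\Big(1+\frac{p}{j+l}\Big)^{-1}.
\]
Then $M_{p,q,j}\leq 1$ and
\begin{equation}\label{M:eq}
M_{p,q,j}\geq e^{-pq/j}\geq e^{-\ell^2/(4j)}\qquad(j\geq1).
\end{equation}
Our key estimate is proved in Appendix \ref{eigen:ap}.

\begin{Th}\label{eigen:th}
There is $C$, depending only on $k$, such that for $0<r<\pi/4$ and even $\ell>0$,
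\[
\frac{\sin^2r}{C}\,\sup_{j\geq0}\frac{M_{p,q,j}(\tan r)^{\ell+2j}}{(\ell+j)^{N+3}}\;\leq\;|\lambda_{p,q}(r)|\;\leq\;C\sum_{j\geq0}M_{p,q,j}(\tan r)^{\ell+2j}.
\]
In particular, the continuous function $\lambda_{p,q}$ has constant sign on $(0,\pi/4)$.
\end{Th}

\paragraph{The critical radius}
For a smooth even function $f:S\to\mathbb R$ define
\begin{eqnarray*}
w_{p,q}(r)&=&\sup_{j\geq0}M_{p,q,j}(\tan r)^{\ell+2j},\\
R(f)&=&\inf\Big\{r\in(0,\pi/4):\ \sup_{p,q}\frac{\|f_{p,q}\|_2}{w_{p,q}(r)}<\infty\Big\},
\end{eqnarray*}
where the infimum of the empty set is $\pi/4$.

\begin{Th}[Prescribing the profile]\label{main:th}
Let $k\geq3$ and let $f:S\to\mathbb R$ be smooth and even.
\begin{enumerate}
\item[(i)] If $0<r<R(f)$, no distribution supported in $B(r)$ has profile $f$.
\item[(ii)] If $R(f)<r<\pi/4$, then $f$ is a profile of an anchored distribution with a smooth density supported in $B(r)$.
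\item[(iii)] In every case, $f$ is a profile of an anchored distribution with a bounded density supported in $B(\pi/4)$.
\item[(iv)] $R(f)<\pi/4$ if and only if $f$ is real analytic. Further, $R(f)=0$ if and only if $\|f_{p,q}\|_2^{1/\ell}\to0$ as $\ell\to\infty$, which holds for all polynomials.
\end{enumerate}
For any $\epsilon>0$, the distributions in (ii) and (iii) can be chosen to give mass at least $1-\epsilon$ to $B(\epsilon)$.
\end{Th}

\begin{proof}
(i) Suppose that $\mu$ is supported in $B(r)$ and has profile $f$. Choose $r<r'<R(f)$ and let $\vartheta=\tan r/\tan r'<1$. By Theorem \ref{eigen:th}, $|\lambda_{p,q}(s)|\leq C\vartheta^\ell w_{p,q}(r')$ for $s\leq r$ and even $\ell>0$. For $g\in\Hpq$, Fubini's theorem gives
\[
\kappa_1\int_S f\bar g\,d\sigma=\int\lambda_{p,q}(s)\,\overline{g(u)}\,d\mu\big(x(s,u)\big).
\]
Hence $\|f_{p,q}\|_2\leq C(\dim\Hpq)^{1/2}\vartheta^\ell w_{p,q}(r')\leq Cw_{p,q}(r')$, contradicting $r'<R(f)$.

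(ii) and (iii). We first find a probability density $\chi$ for the radius such that, with $\Lambda_{p,q}=\int\lambda_{p,q}(s)\chi(s)\,ds$, the series
\begin{equation}\label{g:eq}
g=\sum_{\ell>0\ {\rm even}}\frac{f_{p,q}}{\Lambda_{p,q}}
\end{equation}
defines a smooth function. As $\lambda_{p,q}$ has constant sign, $|\Lambda_{p,q}|=\int|\lambda_{p,q}|\chi\,ds$.

For (ii) choose $0<r_1<r_2<r$ with $\|f_{p,q}\|_2\leq Cw_{p,q}(r_1)$, and a smooth $\chi$ with compact support in $(r_2,r)$. Now let $\vartheta=\tan r_1/\tan r_2<1$. Since $\vartheta^{-\ell-2j}(\ell+j)^{-N-3}\geq\vartheta^{-\ell/2}/C$, Theorem \ref{eigen:th} yields
\[
|\Lambda_{p,q}|\geq\vartheta^{-\ell/2}\,w_{p,q}(r_1)/C .
\]
So the terms of (\ref{g:eq}) decay exponentially.

For (iii) let $\chi$ be uniform on $(\pi/8,\pi/4)$. If $\pi/4-\ell^{-2}<s<\pi/4$, then $\tan s\geq1-2\ell^{-2}$. Taking $j=\ell^2$ in Theorem \ref{eigen:th} and using (\ref{M:eq}), we obtain $|\lambda_{p,q}(s)|\geq\ell^{-2N-6}/C$ for these $s$. Hence $|\Lambda_{p,q}|\geq\ell^{-2N-8}/C$, and the terms of (\ref{g:eq}) decay faster than every power of $\ell$.

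In both cases $g$ is smooth, real and even, and has mean zero. Choose $\kappa>0$ with $|\kappa g|\leq1/2$. Let $\nu$ be the distribution of $x(s,u)$, where $s$ has density $\chi$ and, independently, $u$ has distribution $(1+\kappa g)\,d\sigma$. Then $\nu$ is symmetric and has a bounded density, which is smooth in case (ii). Moreover,
\[
F_\nu(\gamma_v)=\int T_s(1+\kappa g)(v)\,\chi(s)\,ds=\Lambda_{0,0}+\kappa\big(f(v)-f_{0,0}\big).
\]
Finally, let $\mu_0$ be $U(N)$-invariant with a smooth density supported in $B(r_0)\cap B(\epsilon)$ and in the required ball. Then $F_{\mu_0}(\gamma_v)$ does not depend on $v$, so
\begin{equation}\label{mix:eq}
\mu=(1-\delta)\mu_0+\delta\nu
\end{equation}
has profile $f$ for every $\delta\in(0,1)$. By Lemma \ref{anchor:lem} it is anchored for all sufficiently small $\delta\le\epsilon$.

(iv) For every integer $L\geq1$, taking $j=L\ell$ in (\ref{M:eq}) gives
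\[
\Big(e^{-1/(4L)}(\tan r)^{2L+1}\Big)^\ell\leq w_{p,q}(r)\leq(\tan r)^\ell .
\]
The case $L=1$ yields the criterion for $R(f)=0$. The upper bound shows that $R(f)<\pi/4$ forces exponential decay of $\|f_{p,q}\|_2$. Conversely, the base on the left can be made arbitrarily close to one by choosing first $L$ large and then $r$ close to $\pi/4$. So exponential decay implies $R(f)<\pi/4$.
\end{proof}

\section{Sets of First GPCs}\label{sets:scn}

The consistency theorem of \citet{H11} is formulated for sets of GPCs. For geodesics through the center of the supporting ball, we can now say which sets occur.

\begin{Cor}\label{sets:cor}
Let $k\geq 3$, let $E\subset\mathbb RP^{2k-5}$ be closed and non-empty, and put $\Gamma_E=\{\gamma_v:\pm v\in E\}$.
\begin{enumerate}
\item[(i)] $\Gamma_E$ is the set of all GPCs of a distribution with a bounded density supported in $B(\pi/4)$.
\item[(ii)] $\Gamma_E$ is the set of all GPCs of a distribution supported in $B(r)$ for some $r<\pi/4$ if and only if $E$ is the zero set of a real analytic function on $\mathbb RP^{2k-5}$.
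\item[(iii)] If $E$ is real algebraic, then for every $r>0$, $\Gamma_E$ is the set of all GPCs of a distribution with a smooth density supported in $B(r)$.
\end{enumerate}
\end{Cor}

\begin{proof}
Apply Theorem \ref{main:th} to a function $f\geq0$ with zero set $E$. A smooth one always exists. In (ii) take the square of the given analytic function, and in (iii) the sum of squares of homogeneous polynomials defining $E$. For necessity in (ii), note that $v\mapsto F_\mu(\gamma_v)-\min F_\mu$ is real analytic, since $\rho(x,\gamma_v)\leq r<\pi/4$ on $B(r)\times S$.
\end{proof}

For triangles, $k=3$, the directions form a circle. Below radius $\pi/4$ the possible sets $E$ are the non-empty finite sets and the whole circle, while at radius $\pi/4$ Cantor sets appear. Also, every closed smooth manifold is diffeomorphic to a non-singular algebraic subset of a real projective space \citep{T73}. By (iii), for all large $k$ it is therefore diffeomorphic to the set of GPCs of a smooth density with arbitrarily small support.

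\section{Rates for the Mean Geodesic of Shapes}\label{rates:scn}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with a distribution $\mu$ that has a unique GPC $\gamma^*$. Write $F=F_\mu$ and $F_n=n^{-1}\sum_{l=1}^n\rho(X_l,\cdot)^2$, and let $\gamma_n$ be any measurable minimizer of $F_n$. Then $\gamma_n\to\gamma^*$ a.s.\ by \citet[Theorem 2.5]{H11}. The CLT in that theorem assumes
\begin{equation}\label{tube:eq}
\rho(x,\gamma^*)<\pi/4\quad\mbox{for all $x$ in the support of $\mu$.}
\end{equation}
It asserts $A\sqrt n\,\phi(\gamma_n)\to\mathcal N(0,\Sigma)$ in a chart $\phi$ centered at $\gamma^*$. Here $A$ is the Hessian of $F$ and $\Sigma$ the covariance of the gradient of $\rho(X,\cdot)^2$, both at $\gamma^*$.

We use two standard facts on M-estimators with a uniformly Lipschitz loss \citep[Theorem 5.52 and the proof of Corollary 5.53]{V98}. First, $G_n=\sqrt n(F_n-F)$ satisfies, for small $\epsilon$,
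\begin{equation}\label{max:eq}
\E\sup_{d(\gamma,\gamma^*)\leq\epsilon}|G_n(\gamma)-G_n(\gamma^*)|\leq C\epsilon .
\end{equation}
Second, if $F(\gamma)-F(\gamma^*)\geq d(\gamma,\gamma^*)^\theta/C$ near $\gamma^*$ for some $\theta\geq2$, then
\begin{equation}\label{upper:eq}
d(\gamma_n,\gamma^*)=O_P\big(n^{-1/(2\theta-2)}\big).
\end{equation}
For lower bounds fix $v_0,e\in S$ with $\langle v_0,e\rangle=0$ and put $v_t=v_0\cos t+e\sin t$.

\begin{Lem}\label{lower:lem}
Suppose that $\mu$ has a density supported in $B(\pi/4)$ and that $\gamma^*=\gamma_{v_0}$. Then $\Sigma$ is non-singular. Further, if positive numbers $t_n\to0$ and $\epsilon_n=o(t_n)$ satisfy
\[
F(\gamma_{v_{\pm t_n}})-F(\gamma^*)=o(t_n/\sqrt n),
\]
then $\mathbb P\{d(\gamma_n,\gamma^*)>\epsilon_n\}\to1$.
\end{Lem}

\begin{proof}
Almost surely $X$ lies in the connected open set $\{x:\rho(x,\gamma^*)<\pi/4\}$. On this set, the derivative $D_\xi(x)$ of $\rho(x,\cdot)^2$ along a tangent vector $\xi\neq0$ at $\gamma^*$ is bounded and analytic. The vector $\xi$ is generated by a one-parameter group of isometries. Its Killing field $J$ has a normal component $J^\perp\neq0$ at some $x_0\in\gamma^*$, for otherwise the group would preserve $\gamma^*$. Since $D_\xi=-\langle{\rm grad}\,\rho(\cdot,\gamma^*)^2,J\rangle$, we have
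\[
D_\xi\big(\exp_{x_0}(sJ^\perp)\big)=-2s\|J^\perp\|^2+O(s^2).
\]
So $D_\xi$ is not constant, its level sets have volume zero, and $D_\xi(X)$ has positive variance. Thus $\Sigma$ is non-singular.

Now let $\xi\neq0$ be the velocity of $t\mapsto\gamma_{v_t}$ at $t=0$. By dominated convergence the difference quotients of $\rho(X,\gamma_{v_t})^2$ converge to $D_\xi(X)$ in $L^2$. Hence
\[
G_n(\gamma_{v_{\pm t_n}})-G_n(\gamma^*)=t_n\big(\pm W_n+o_P(1)\big),
\]
where $W_n=n^{-1/2}\sum_{l=1}^n\big(D_\xi(X_l)-\E D_\xi(X)\big)$ has a non-degenerate normal limit. Choosing the better sign gives
\[
\min F_n-F_n(\gamma^*)\leq-\frac{t_n}{\sqrt n}\big(|W_n|+o_P(1)\big).
\]
On the other hand, by (\ref{max:eq}) and $F\geq F(\gamma^*)$, the minimum of $F_n-F_n(\gamma^*)$ over the ball of radius $\epsilon_n$ around $\gamma^*$ is $o_P(t_n/\sqrt n)$. So with probability tending to one this ball contains no minimizer of $F_n$.
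\end{proof}

The first part of the following theorem is a routine consequence of analyticity. The other two parts show that neither its conclusion nor its hypothesis can be improved.

\begin{Th}[Rates for the mean geodesic of shapes]\label{rates:th}
Let $k\geq3$.
\begin{enumerate}
\item[(i)] If $\mu$ has a unique GPC and (\ref{tube:eq}) holds, then $d(\gamma_n,\gamma^*)=O_P(n^{-\alpha})$ for some $\alpha>0$ depending on $\mu$.
\item[(ii)] Let $r>0$, let $m\geq2$ be an integer and put $\alpha=1/(4m-2)$. There is a distribution with a smooth density supported in $B(r)$ and a unique GPC, satisfying (\ref{tube:eq}), such that $d(\gamma_n,\gamma^*)=O_P(n^{-\alpha})$ and
\[
\mathbb P\{d(\gamma_n,\gamma^*)>\epsilon_n\}\to1\quad\mbox{whenever }0<\epsilon_n=o(n^{-\alpha}).
\]
For this distribution $A$ is singular and $\Sigma$ is not.
\item[(iii)] For every positive sequence $\epsilon_n\to0$ there is a distribution with a bounded density supported in $B(\pi/4)$ and a unique GPC, such that $\rho(X,\gamma^*)<\pi/4$ a.s.\ and $\mathbb P\{d(\gamma_n,\gamma^*)>\epsilon_n\}\to1$.
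\end{enumerate}
\end{Th}

\begin{proof}
(i) By (\ref{tube:eq}) and compactness of the support, $F-F(\gamma^*)$ is real analytic near its isolated zero $\gamma^*$. By the \L ojasiewicz inequality \citep[Theorem 6.4]{BM88} it is locally bounded below by a positive multiple of a power of $d(\cdot,\gamma^*)$. Now apply (\ref{upper:eq}).

(ii) We may assume $r<\pi/4$. Apply Theorem \ref{main:th} to the polynomial $f(v)=(1-\langle v,v_0\rangle^2)^m$. The unique GPC is $\gamma_{v_0}$. It contains $[o]$, so (\ref{tube:eq}) holds. For $\gamma$ as in (\ref{normal:eq}),
\[
F(\gamma)-F(\gamma^*)\geq\kappa_1f(v)+\|y\|^2/4,\qquad d(\gamma,\gamma^*)\leq C\big(f(v)^{1/(2m)}+\|y\|\big),
\]
the latter because $U_y\gamma_v$ is smooth in $(v,y)$ and even in $v$. So (\ref{upper:eq}) holds with $\theta=2m$. Further, $F(\gamma_{v_t})-F(\gamma^*)=\kappa_1\sin^{2m}t$. This shows that $A$ is singular and that Lemma \ref{lower:lem} applies with $t_n=(\epsilon_nn^{-\alpha})^{1/2}$.

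(iii) Put $t_n=\sqrt{\epsilon_n}$. Choose smooth even functions $\psi_1,\psi_2,\ldots\geq0$ on $S$, each vanishing near $\pm v_0$, whose only common zeros are $\pm v_0$. For each $l$, only finitely many of the values $\psi_l(v_{\pm t_n})$ are non-zero. So there is $c_l>0$ with
\[
c_l\|\psi_l\|_{C^l}\leq2^{-l}\quad\mbox{and}\quad c_l\psi_l(v_{\pm t_n})\leq2^{-l}t_n/n\quad\mbox{for all }n.
\]
Then $f=\sum_lc_l\psi_l$ is smooth, vanishes only at $\pm v_0$, and satisfies $f(v_{\pm t_n})\leq t_n/n$. Apply Theorem \ref{main:th}(iii) and Lemma \ref{lower:lem}.
\end{proof}

\begin{Rm}
In the examples of (ii), $A\sqrt n\,\phi(\gamma_n)$ stays in a proper linear subspace, so it cannot converge to $\mathcal N(0,\Sigma)$. Thus the CLT of \citet[Theorem 2.5]{H11} needs a further hypothesis, such as non-singularity of $A$. No reduction of the radius $\pi/4$ can replace that hypothesis.
\end{Rm}

\section{Discussion}\label{disc:scn}

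For concentrated data the Euclidean approximation captures the leading term of a profile, a quadratic form. Curvature contributes all of the higher even harmonics. By Theorem \ref{eigen:th} each of these is damped, but none is annihilated. The damping is exponential in the degree while $\tan r<1$, and at most polynomial once the support reaches $\tan r=1$. In this way the constant $\pi/4$, which entered \citet{H11} as a sufficient condition for smoothness, separates analytic from arbitrary smooth behavior.

The distributions (\ref{mix:eq}) are close to isotropic, and the degenerate ones among them are finely tuned. They show that an asymptotic theory for GPCs cannot rest on concentration and uniqueness alone. They are not meant as models for strongly elongated data, such as the growth paths of the poplar leaves in \citet{H11}. Nor do they concern the Ziezold mean geodesic, on which the test of that paper is based.

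Our description covers families of geodesics through the center of the supporting ball. We have not determined which sets of GPCs without a common point can occur. We have also not treated shapes in three or more dimensions, where the symmetry used here is not available.

\appendix

\section{Proof of Lemma \ref{anchor:lem}}\label{anchor:ap}

The isometry $x(r,u)\mapsto x(r,-u)$ maps $U_y\gamma_v$ to $U_{-y}\gamma_v$. So $F_\mu(U_y\gamma_v)$ is even in $y$ for symmetric $\mu$.

(i) Let $e,v\in S$ with $\langle e,v\rangle=0$. Then $i\,ve^*$ is real, and (\ref{kernel:eq}) gives
\[
\rho([o],U_{te}\gamma_v)=\rho\big(x(-t,e),\gamma_v\big)=|t|\qquad(|t|\leq\pi/4).
\]
By joint analyticity and compactness there is $r_0\in(0,\pi/32]$ such that
\[
\partial_t^2\,\rho(x,U_{te}\gamma_v)^2\geq1
\]
for all $x\in B(r_0)$, $|t|\leq\pi/8$ and all such $e,v$. Together with evenness this proves the claim for $\|y\|\leq\pi/8$. For $\|y\|\geq\pi/8\geq4r_0$, the triangle inequality gives
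\[
F_\mu(U_y\gamma_v)-F_\mu(\gamma_v)\geq(\|y\|-r_0)^2-r_0^2\geq\|y\|^2/2 .
\]

(ii) Let $z_\pm=(o\pm iv)/\sqrt2$. For unit vectors $z,z'$ we have, uniformly,
\[
z(U_{\pm y}z')^*=Z\pm W+O(\|y\|^2)\quad\mbox{with }Z=zz'^*,\ |W|\leq\|y\| .
\]
For $Z\neq0$,
\[
0\leq|Z+W|+|Z-W|-2|Z|\leq2\sqrt{|Z|^2+|W|^2}-2|Z|\leq|W|^2/|Z| .
\]
Since $h$ is twice continuously differentiable on $[0,1]$, (\ref{rho:eq}) yields
\begin{multline*}
\big|\rho([z],U_y\gamma_v)^2+\rho([z],U_{-y}\gamma_v)^2-2\rho([z],\gamma_v)^2\big|\\
\leq C\|y\|^2\big(|zz_+^*|^{-1}+|zz_-^*|^{-1}\big).
\end{multline*}
Under normalized volume, $|zz_\pm^*|^2$ has the ${\rm Beta}(1,N)$ distribution. So the last bracket has a finite integral which does not depend on $v$. Integration with respect to $\mu$ and evenness complete the proof. \qed

\section{Proof of Theorem \ref{eigen:th}}\label{eigen:ap}

Write $c=\cos r\in(1/\sqrt2,1)$ and $\tau=\tan r\in(0,1)$. In this appendix constants depend only on $k$.

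\paragraph{Expansion of the kernel}
Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\geq1\}$. For $\alpha,\beta\in\Omega$ define, with principal roots,
\[
Y(\alpha,\beta)=\tfrac12\Big(\sqrt{1-\alpha}\sqrt{1-\beta}+\sqrt{1+\alpha}\sqrt{1+\beta}\Big),\qquad H(\alpha,\beta)=h\big(cY(\alpha,\beta)\big).
\]
The sine maps the strip $|\operatorname{Re}\omega|<\pi/2$ conformally onto $\Omega$, and there $\sqrt{1\pm\sin\omega}=\cos(\omega/2)\pm\sin(\omega/2)$. Hence
\begin{equation}\label{Y:eq}
Y(\sin\omega,\sin\omega')=\cos\frac{\omega-\omega'}{2},
\end{equation}
which has non-negative real part on the product of the closed strips. So $H$ is holomorphic on $\Omega^2$, has continuous boundary values from either side of the cuts, and satisfies $|H|\leq C\log^2(2+|\alpha|+|\beta|)$. Write
\[
H(\alpha,\beta)=\sum_{a,b\geq0}h_{a,b}\,\alpha^a\beta^b\qquad(|\alpha|,|\beta|<1).
\]
By Cauchy's estimate, $|h_{a,b}|\leq C$. By (\ref{kernel:eq}), the kernel of $T_r$ is $H(\tau\zeta,\tau\bar\zeta)$ with $\zeta=i\,vu^*$.

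The kernel $(vu^*)^a(uv^*)^b$ annihilates $\Hpq$ unless $(a,b)=(p+j,q+j)$ for some $j\geq0$. In that case its eigenvalue is
\begin{equation}\label{monomial:eq}
\frac{(p+j)!\,(q+j)!\,(N-1)!}{j!\,(N-1+\ell+j)!}=M_{p,q,j}\binom{N-1+\ell+j}{N-1}^{-1}.
\end{equation}
To check this, apply the kernel to $u_1^p\bar u_2^q$ (to $u^p$ or $\bar u^q$ if $N=1$) and expand both powers by the multinomial theorem. The monomials $u^I$ are orthogonal, with squared norms $(N-1)!\,I!/(N-1+|I|)!$ \citep[Section 1.4]{R80}. So the surviving terms have multi-indices $I+(p,0,\ldots,0)$ and $I+(0,q,0,\ldots,0)$ with $|I|=j$, and they add up to
\[
\frac{a!\,b!\,(N-1)!}{(N-1+\ell+j)!}\;v_1^p\bar v_2^q\sum_{|I|=j}\frac{|v^I|^2}{I!}.
\]
The last sum equals $1/j!$, which proves (\ref{monomial:eq}). Therefore
\begin{equation}\label{series:eq}
\lambda_{p,q}(r)=i^{p-q}\sum_{j\geq0}h_{p+j,q+j}\,M_{p,q,j}\binom{N-1+\ell+j}{N-1}^{-1}\tau^{\ell+2j},
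\end{equation}
and the upper bound follows.

\paragraph{The lower bound for $p,q\geq1$}
By (\ref{series:eq}) it suffices to show that
\begin{equation}\label{sign:eq}
-h_{a,b}\geq\frac{\sin^2r}{C\,a^2b^2}\qquad\mbox{for $a,b\geq1$ with $a+b$ even.}
\end{equation}
Indeed, then all terms of the series have the same sign, and the $j$-th one has modulus at least $C^{-1}\sin^2r\,(\ell+j)^{-N-3}M_{p,q,j}\tau^{\ell+2j}$.

In Cauchy's formula for $h_{a,b}$, deform both contours onto the cuts. Since $a,b\geq1$ and $H$ grows logarithmically, the arcs at infinity do not contribute. Thus
\[
h_{a,b}=\frac1{(2\pi i)^2}\int_{|x|\geq1}\int_{|x'|\geq1}\frac{\Delta(x,x')}{x^{a+1}x'^{\,b+1}}\,dx'\,dx
\]
with the double jump
\[
\Delta(x,x')=\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'\,H(x+\varepsilon i0,\,x'+\varepsilon'i0).
\]
Write $|x|=\cosh s$ and $|x'|=\cosh s'$ with $s,s'\geq0$, and put $\eta_\pm=|s\pm s'|/2$. The boundary point $x+\varepsilon i0$ corresponds to $\omega={\rm sign}(x)\pi/2+\varepsilon is$. Define
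\[
g_0(\eta)=h(c\cosh\eta),\qquad g_1(\eta)=\operatorname{Re}h(ic\sinh\eta)=\frac{\pi^2}4-{\rm arsinh}^2(c\sinh\eta).
\]
By (\ref{Y:eq}), $\Delta=2g_0(\eta_-)-2g_0(\eta_+)$ if $xx'>0$, and $\Delta=2g_1(\eta_-)-2g_1(\eta_+)$ if $xx'<0$. Adding the four quadrants and using that $a+b$ is even, we obtain
\begin{equation}\label{jump:eq}
-h_{a,b}=\frac1{\pi^2}\int_1^\infty\!\!\int_1^\infty\left(\int_{\eta_-}^{\eta_+}\big(-g_0'+(-1)^ag_1'\big)\,d\eta\right)\frac{dx'\,dx}{x^{a+1}x'^{\,b+1}} .
\end{equation}

To compare the two derivatives put $y=c\cosh\eta$ and $t=c\sinh\eta$. We have the elementary integrals
\[
-h'(y)=\int_0^1\frac{2y\,d\xi}{\xi^2+y^2(1-\xi^2)},\qquad\frac{{\rm arsinh}\,t}{\sqrt{1+t^2}}=\int_0^1\frac{t\,d\xi}{\xi^2+(1+t^2)(1-\xi^2)},
\]
the first of which extends from $0<y<1$ to all $y>0$ by analyticity. Since $1+t^2=y^2+\sin^2r$, they give
\begin{eqnarray*}
-g_0'(\eta)&=&\int_0^1\frac{2ty\,d\xi}{\xi^2+y^2(1-\xi^2)},\\
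-g_1'(\eta)&=&\int_0^1\frac{2ty\,d\xi}{\xi^2+(y^2+\sin^2r)(1-\xi^2)} .
\end{eqnarray*}
Hence $-g_0'-|g_1'|$ is non-negative for all $\eta\geq0$, and at least $\eta\sin^2r/C$ for $0\leq\eta\leq2$.

We may therefore restrict (\ref{jump:eq}) to $x,x'\in[1,2]$. There $\eta_+\leq2$ and $\eta_+^2-\eta_-^2=ss'\geq(x-1)(x'-1)$, so the inner integral is at least $(x-1)(x'-1)\sin^2r/C$. Finally,
\[
\int_1^2\frac{x-1}{x^{a+1}}\,dx\geq\frac14\int_1^{1+1/a}(x-1)\,dx=\frac1{8a^2},
\]
which proves (\ref{sign:eq}).

\paragraph{The lower bound for $pq=0$}
By symmetry let $q=0$ and let $p\geq2$ be even. Apply $T_r$ to $u\mapsto(uv^*)^p$ and evaluate at $v$. The distribution of $\zeta$ under $\sigma$ is rotation invariant, so
\begin{equation}\label{fourier:eq}
\lambda_{p,0}(r)=i^p\int_S|\zeta|^p\,\Phi(\tau|\zeta|)\,d\sigma(u),
\end{equation}
where $\Phi(t)$, $0\le t\leq\tau$, is the $p$-th Fourier coefficient of $\theta\mapsto h(cY_t(\theta))$ and
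\[
Y_t(\theta)=\tfrac12\big(|1-te^{i\theta}|+|1+te^{i\theta}|\big).
\]
The binomial series for $\sqrt{1+t^2\pm2t\cos\theta}$ shows that $cY_t(\theta)=y_0-P(\cos\theta)$. Here $y_0=c\sqrt{1+t^2}\leq1$, and $P$ is an even power series with non-negative coefficients and $P(1)\le y_0$. By (\ref{hprime:eq}),
\[
h(y_0-P)=h(y_0)+\sum_{l\geq1}d_lP^l\qquad(|P|<1+y_0)
\]
with all $d_l>0$ and $d_1=-h'(y_0)\geq2$. Powers of $\cos\theta$ have non-negative Fourier coefficients. Keeping only the term $l=1$, and using that $p$ is even, we see that $\Phi(t)$ is at least $2c$ times the $p$-th Fourier coefficient of $-|1-te^{i\theta}|$.

For $t>0$ the latter is the $p$-th Laurent coefficient of $-\sqrt{1-t\alpha}\sqrt{1-t/\alpha}$. Moving the contour onto the cut $[1/t,\infty)$ shows that it equals
\[
\frac{t^p}\pi\int_1^\infty\frac{\sqrt{(x-1)(1-t^2/x)}}{x^{p+1}}\,dx\;\geq\;\frac{t^p}\pi\int_1^\infty\frac{x-1}{x^{p+3/2}}\,dx\;=\;\frac{t^p}{\pi(p^2-1/4)} .
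\]
Since $\int_S|\zeta|^{2p}d\sigma=\binom{N-1+p}{N-1}^{-1}$, (\ref{fourier:eq}) gives $|\lambda_{p,0}(r)|\geq\tau^pp^{-N-1}/C$. As $M_{p,0,j}=1$ for all $j$, this implies the asserted bound. \qed

\end{document}
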